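\documentclass[12pt,reqno]{amsproc}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,mathpazo,fullpage,xspace,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\renewcommand{\paragraph}[1]{\par\vspace{3mm}\textbf{#1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tnu}{\tilde\nu}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ndet}{n_{\mathrm{det}}}
\newcommand{\nloc}{n_{\mathrm{loc}}}
\newcommand{\Hades}{\textsf{HADES}\xspace}

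\begin{document}

\title{The Detection Boundary for Singularities in Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many samples are needed to decide whether data lies on a smooth $d$-manifold or on a singular space. Let $V$ be the volume in units of the smoothness scale, and let the singularities occupy $V^\beta$ unit cells. The optimal sample size is $V^{\alpha+o(1)}$, where $\alpha=1$ for $\beta\le\frac12$, and $\alpha$ is the median of $\frac32-\beta$, $\frac{4-2\beta}3$ and $1-\frac\beta{d+2}$ for $\beta\ge\frac12$. We also solve the problem for transverse unions of two manifolds, where the exponent depends on the codimension of the intersection only through its parity. Finally we find, up to constant factors, the number of samples needed to locate one singular point. The upper bounds do not depend on the ambient dimension.
\end{abstract}

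\maketitle

\section{Introduction}

Much of geometric data analysis rests on the Manifold Hypothesis, according to which the data distribution lives on a smooth manifold of low dimension. The hypothesis fails where the support branches, crosses itself, forms a corner or ends. Lim, Oberhauser and Nanda \cite{hades} introduced the algorithm \Hades to find such \emph{singularities}. It compares the sample near each point with the uniform measure on a flat disk. They proved that, given enough data, it finds the intersection of two transverse manifolds. They also proposed, on heuristic grounds, to pool the local comparisons into one global test of the Manifold Hypothesis.

How much data does such a test need? Take as the unit of length the scale on which the space is smooth away from its singularities. The space then consists of about $V$ unit cells, of which some number $S$ are singular. The parameter $V$ is typically exponential in the intrinsic dimension, and a method that examines neighborhoods one at a time needs at least $V$ points to fill them. A global test might do better by adding up evidence from many nearly empty cells. We determine when this is possible and how much it gains.

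\paragraph{This Paper.} Write $S=V^\beta$ and set
\begin{equation}\label{eq:exponents}
\alpha_2=\frac32-\beta,\qquad \alpha_3=\frac{4-2\beta}{3},\qquad \alpha_*=1-\frac{\beta}{d+2}.
\end{equation}
These exponents belong to tests built from close pairs, close triples and close $(d+2)$-tuples of sample points. We prove three results, each with matching upper and lower bounds.
\begin{enumerate}
\item {\bf Detection boundary:} The optimal sample size for detecting singularities is $V^{\alpha+o(1)}$, with $\alpha$ as in Table \ref{tab} (Theorem \ref{thm:main}). In particular, the exponent drops below $1$ exactly when $\beta>\frac12$.
\item {\bf Parity:} For two manifolds meeting transversely in codimension $m$, the setting of the guarantee in \cite{hades}, the exponent is $\min(\alpha_2,\alpha_*)$ for odd $m$ and $\min(\alpha_3,\alpha_*)$ for even $m$ (Theorem \ref{thm:parity}).
\item {\bf Localisation:} For $\beta<1$, locating even one singular point takes order $V\log V$ samples in general, and order $V^{\alpha_*}$ for transverse unions (Theorem \ref{thm:loc}). Detection can therefore be polynomially cheaper than localisation.
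\end{enumerate}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\toprule
Range & Exponent $\alpha$ & Hardest singularities\\
\midrule
$0\le\beta\le\frac12$ & $1$ & boundaries\\
$\frac12\le\beta\le\frac{d+2}{2d+2}$ & $\frac32-\beta$ & boundaries\\
$\frac{d+2}{2d+2}\le\beta\le\frac{d+2}{2d+1}$ & $1-\frac{\beta}{d+2}$ & boundaries mixed with crossings\\
$\frac{d+2}{2d+1}\le\beta\le1$ & $\frac{4-2\beta}3$ & boundaries mixed with crossings\\
\bottomrule
\end{tabular}
\vspace{3mm}
\caption{The four regimes of singularity detection.}\label{tab}
\end{table}

\paragraph{Related Work.} Singularities have been sought with local persistent homology \cite{bwm,gad,tardis} and with local measure comparison \cite{hades}. There is statistical theory for boundaries \cite{ac,aal} and for unions of immersed manifolds \cite{ab}. These methods work with samples that fill the local neighborhoods. Fefferman, Mitter and Narayanan \cite{fmn} test a different property, mean-square proximity to some manifold, with a sample size at least linear in $V$. Choi \cite[Proposition 5]{choi} observes that no sample size excludes arbitrarily small branches, so the singularities must be given a size.

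The closest work with fewer than $V$ samples is that of Grillet and Souto \cite{gs}, who recover the dimension of a smooth manifold from $O(\sqrt V)$ points by counting close pairs. We know of no earlier result giving the optimal sample size as a function of the size or codimension of the singular set.

Several of our tools are borrowed. Collision statistics, Poissonisation and moment matching come from distribution testing \cite{batu,paninski,valiant}. A change of behaviour at $\beta=\frac12$ is familiar from sparse mixture detection \cite{dj}. Our rigidity lemma is a variant of the moment arguments for uniform and symmetric measures in \cite{kp,mp}, and square functions of local masses and centres of mass are studied in \cite{cglt,villa}. The evenness of the short-distance expansion on a closed manifold appears in \cite{os}. That distance distributions do not determine shapes goes back at least to \cite{mc}; see also \cite{mn}.

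\section{Algorithm}\label{sect:algo}

The input is a sample $X_1,\dots,X_n\in\RR^D$ and the numbers $d,V,S$. The hyperparameters are a radius $r$ and two positive integers $s,J$. They are fixed, along with the constants below, in Appendix \ref{app:proof}. Put $R=2^J$ and $N=V/r^d$.

\subsection{A linear uniformity score}
To pool nearly empty neighborhoods, we use a local score that is linear in the measure. Define $k:[0,\infty)\to\RR$ by
\[
k(|v|)=\Delta^s\,(1-|v|^2)_+^{2s+1},\qquad v\in\RR^d,
\]
where $\Delta$ is the Laplacian of $\RR^d$. Then $k(\rho)$ is $(1-\rho^2)_+$ times a polynomial of degree $s$ in $\rho^2$. Integration by parts shows that $k(|v|)$ is orthogonal to all polynomials on $\RR^d$ of degree less than $2s$.

For a vector $w$ in any Euclidean space, let
\[
\Psi(w)=\Big(t^{-d}\,k(|w|/t)\,(1,\ w/t)\Big)_{t\in T_J},\qquad T_J=\{j2^{-J}: 1\le j\le 4^J\}.
\]
This vector-valued map is Lipschitz and vanishes for $|w|\ge R$. Its integral against a measure compares local masses and local centres of mass with those of a $d$-plane, at several radii. We also use its autocorrelation on $\RR^d$,
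\[
\psi(|v|)=\int_{\RR^d}\langle\Psi(w),\Psi(w+v)\rangle\dd w,\qquad v\in\RR^d .
\]

\subsection{Four tests}
Write $\Psi_{ij}=\Psi((X_j-X_i)/r)$.
\begin{enumerate}
\item \textbf{Pair Test.} Let $U_2$ be $N^2$ times the average of $\psi(|X_i-X_j|/r)$ over $i\ne j$. Reject the Manifold Hypothesis if $|U_2|\ge cS$. For transverse unions, use $k$ in place of $\psi$.
\item \textbf{Triple Test.} Let $U_3$ be $N^3$ times the average of $\langle\Psi_{ij},\Psi_{il}\rangle$ over distinct $i,j,l$. Reject if $U_3\ge cS$.
\item \textbf{Simplex Test.} Reject if there are sample points $x_0,\dots,x_{d+1}$ such that the vectors $w_i=(x_i-x_0)/r$ satisfy
\[
|w_i|\le7R\quad\text{for all }i,\qquad |w_1\wedge\dots\wedge w_{d+1}|>C_0r .
\]
We call such a tuple a \emph{certificate}, and report $x_0$.
\item \textbf{Scan Test.} Use $\lceil CV\rceil$ sample points as centres, and split the others into $\lceil C\log V\rceil$ blocks. For each centre $X_i$ and each block, compute the norm of $N$ times the block average of $\Psi_{ij}$. Reject, and report $X_i$, if the median over blocks exceeds $5/(16J)$.
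\end{enumerate}

\section{Comparison with pointwise methods}

\paragraph{Sample size.} For the distributions considered below, a unit ball centred on the support has probability $O(1/V)$. When $n=o(V)$, all but a vanishing fraction of the sample points therefore have no neighbor within unit distance. At those points local PCA and local persistent homology have no input. The first three tests still work in this range, because they only use the rare clusters. Theorem \ref{thm:loc} is a lower bound for every method that points to a singularity, including those of \cite{hades,gad,tardis}.

\paragraph{Time complexity.} The Pair, Triple and Scan Tests take $O(n^2D)$ operations for fixed $s$ and $J$. For the Triple Test this follows from
\[
\sum_{j\ne l}\langle\Psi_{ij},\Psi_{il}\rangle=\Big|\sum_j\Psi_{ij}\Big|^2-\sum_j|\Psi_{ij}|^2 .
\]
Once the distances are known, the Simplex Test evaluates one Gram determinant for each close $(d+2)$-tuple.

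\section{Theoretical Guarantee}

Fix $d\ge1$ and a sequence $K=(K_0,K_1,\dots)$ of constants, all at least $2$. Let $\nu$ be a finite measure on $\RR^D$ with compact support $M$. We write $\Ball(E,t)$ for the open $t$-neighborhood of a point or set $E$. A set is \emph{$t$-separated} if its points are at least $t$ apart.

\begin{defn}\label{def:smooth}
The measure $\nu$ is \emph{regular} if $t^d/K_0\le\nu(\Ball(x,t))\le K_0t^d$ for all $x\in M$ and $0<t\le1$.

It is \emph{smooth at} $x\in M$ if it agrees on $\Ball(x,1/K_0)$ with the image of $f(u)\dd u$ under $u\mapsto x+u+h(u)$. Here $u$ ranges over the ball of radius $1/K_0$ in a $d$-dimensional subspace $P$, the function $f$ is positive, and $h$ takes values in $P^\perp$. We require $h(0)=0$, $Dh(0)=0$, and $\|D^jh\|,\|D^jf\|\le K_j$ for all $j\ge0$. The set of points of $M$ at which $\nu$ is not smooth is denoted by $\Sigma$.
\end{defn}

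Let $\nu_{x,r}$ be the restriction of $\nu$ to $\Ball(x,r)$, normalised to mass one and mapped to the unit ball by $y\mapsto(y-x)/r$. Let $\mathfrak u_P$ be the uniform distribution on the unit disk of a $d$-dimensional subspace $P$, and let $\mathrm W$ be the $1$-Wasserstein distance. Define
\[
\sigma(x,r)=\inf_P \mathrm W(\nu_{x,r},\mathfrak u_P),\qquad
\varphi(x,r)=\inf_P\int\dist(w,P)\dd\nu_{x,r}(w).
\]
Clearly $\sigma\ge\varphi$. The Wasserstein distance to a disk is also the quantity through which \cite{hades} controls its score at smooth points.

\begin{defn}\label{def:sing}
A point $z\in M$ is \emph{non-flat} if $\varphi(z,r)\ge1/K_0$ for all $r\le1/K_0$. It is an \emph{edge point} if, for all $r\le1/K_0$, the set $M\cap\Ball(z,\frac14)$ contains an $r$-separated set of at least $r^{1-d}/K_0$ points $x$ with $\sigma(x,r)\ge1/K_0$. A point of either kind is \emph{singular}.
\end{defn}

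For suitable $K_0$, crossings, creases, branchings at a positive angle and vertices of non-planar cones are non-flat, whatever their codimension. Boundaries, tangential branchings along a hypersurface, and jumps of the density across a hypersurface give edge points.

\paragraph{Setup.} Let $V\ge2$ and $S=V^\beta$ with $0\le\beta\le1$. We consider probability measures $\mu$ for which $\nu=V\mu$ is regular, and define three classes.
\begin{itemize}
\item The \emph{manifolds} $\cM(V)$ are those with $\Sigma=\emptyset$. Their supports are closed manifolds of bounded geometry and of volume comparable to $V$.
\item The \emph{singular spaces} $\cS(V,S)$ are those which have a $1$-separated set of at least $S$ singular points and satisfy $\nu(\Ball(\Sigma,1))\le K_0S$.
\item For $1\le m\le d$, the \emph{transverse unions} $\cT_m(V,S)$ are those with $\nu=\nu_1+\nu_2$, where each $\nu_i$ is regular and everywhere smooth, with support $M_i$, and $Z=M_1\cap M_2$ satisfies the following.
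\begin{enumerate}
\item[(i)] $Z$ is a $(d-m)$-manifold of volume at least $S$. Its volume measure is regular and everywhere smooth in dimension $d-m$.
\item[(ii)] For $z\in Z$ we have $T_zM_1\cap T_zM_2=T_zZ$, and the $m$ nonzero principal angles between $T_zM_1$ and $T_zM_2$ are at least $1/K_0$.
\item[(iii)] If $x\in M_1$ and $\dist(x,M_2)\le1/K_0$, then $\dist(x,Z)\le K_0\dist(x,M_2)$.
\end{enumerate}
\end{itemize}
The last class is the setting of \cite{hades} with uniform constants and with smooth densities allowed.

Let $\mathcal A$ be $\cS(V,S)$ or $\cT_m(V,S)$. We write $\ndet(\mathcal A)$ for the least $n$ such that some test on $n$ iid points errs with probability at most $\frac14$ on every member of $\cM(V)$ and of $\mathcal A$. We write $\nloc(\mathcal A)$ for the least $n$ such that some estimator returns a point of $\Ball(\Sigma,1)$ with probability at least $\frac34$ on every member of $\mathcal A$.

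In the following theorems the upper bounds hold for all $K$ and $D$. The lower bounds hold when $D\ge2d+3$ and $K$ is termwise at least a certain sequence depending only on $d$. The constants depend only on $d$, $K$, and the stated $\eta$ or $\beta_0$. The exponents are those of \eqref{eq:exponents}.

\begin{thm}[Detection boundary]\label{thm:main}
Let $\alpha=1$ if $\beta\le\frac12$, and let $\alpha$ be the median of $\alpha_2,\alpha_3,\alpha_*$ if $\beta\ge\frac12$. For every $\eta>0$,
\[
cV^{\alpha}\le\ndet(\cS(V,S))\le C\,(V/S)^{\eta}\,V^{\alpha}.
\]
\end{thm}

\begin{thm}[Parity]\label{thm:parity}
Let $\alpha=\min(\alpha_2,\alpha_*)$ if $m$ is odd, and $\alpha=\min(\alpha_3,\alpha_*)$ if $m$ is even. For every $\eta>0$,
\[
cV^{\alpha}\le\ndet(\cT_m(V,S))\le C\,(V/S)^{\eta}\,V^{\alpha}.
\]
\end{thm}

\begin{thm}[Localisation]\label{thm:loc}
Fix $\beta_0<1$. For $\beta\le\beta_0$ and all sufficiently large $V$,
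\[
cV\log V\le\nloc(\cS(V,S))\le CV\log V,\qquad
cV^{\alpha_*}\le\nloc(\cT_m(V,S))\le CV^{\alpha_*}.
\]
\end{thm}

The proofs are in the appendices. They rest on four facts.
\begin{enumerate}
\item The linear score vanishes to high order at smooth points, and is large somewhere near every singular point (Proposition \ref{prop:witness}). Its square is a three-point statistic, which gives $\alpha_3$.
\item Where the support is nearly planar, the centre of the triple can be integrated out without losing positivity (Proposition \ref{prop:pair}). So either pairs see the singularities or there are many certificates. This gives $\max(\alpha_2,\alpha_*)$.
\item A boundary causes a deficit of close pairs and a crossing causes a surplus, and the two can cancel exactly. In even codimension, the surplus of a crossing can be reproduced by smooth densities (Proposition \ref{prop:balanced}).
\item After a random linear map, no configuration of at most $d+1$ points is much more likely on a singular space than on a plane (Lemma \ref{lem:dom}). This rules out any further gain from clusters of intermediate size.
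\end{enumerate}

\section{Conclusion}

We have found the optimal sample exponent for detecting singularities, for every size of the singular set. Rare boundaries require a sample that fills the space. Frequent singularities can be detected from small clusters, before any of them can be located.

The results have limits. The spaces are equidimensional and the sample is noiseless. A tangential contact between two closed sheets is not singular in the sense of Definition \ref{def:sing}. The tests are given $d$, $K$, $V$ and $S$, and the integer $J$ comes from a compactness argument, so we do not obtain numerical constants. Finally, our classes do not restrict the diameter or the number of components, and the lower bounds use many distant components. We do not know whether the same exponents hold for connected spaces.

\appendix

\section{Explicit computation of distance distributions}\label{app:dist}

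In this appendix $D=2d+3$. A \emph{piece} is a finite, compactly supported measure $\gamma$, of mass $|\gamma|$. Manifolds are identified with their volume measures. A piece is \emph{smooth} if it has a smooth positive density on a closed embedded manifold. A family of smooth pieces is \emph{bounded} if they lie in a fixed ball and are regular and everywhere smooth for a common $K$.

Let $\gamma^{[i]}$ be the image of $\gamma^{\otimes i}$ under the map sending $i$ points to their distance matrix. Thus $\gamma^{[0]}=1$, $\gamma^{[1]}=|\gamma|$, and $\gamma^{[2]}$ is a measure on $[0,\infty)$. A piece $\Gamma$ is \emph{balanced to order $j$} if there is a finite signed measure $\varpi$ on a bounded family of smooth $d$-dimensional pieces such that
\[
\Gamma^{[i]}=\int\gamma^{[i]}\dd\varpi(\gamma)\qquad(1\le i\le j).
\]
Every piece is balanced to order $1$. For order $2$, only the short distances matter.

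\begin{lem}\label{lem:far}
Let $\Gamma_0$ be a piece in $\RR^{2m+2}$, with $1\le m\le d$. Suppose there are finitely many smooth $m$-dimensional pieces $\gamma_l$ in $\RR^{2m+2}$ and real numbers $a_l$ such that $|\Gamma_0|=\sum a_l|\gamma_l|$, and $\Gamma_0^{[2]}=\sum a_l\gamma_l^{[2]}$ near $0$. Then $\Gamma_0\times\mathbb S^{d-m}$ is balanced to order $2$.
\end{lem}
\begin{proof}
The signed measure $\Gamma_0^{[2]}-\sum a_l\gamma_l^{[2]}$ is supported in some interval $[t_0,t_1]$ with $t_0>0$. Let $O_t\subset\RR^{m+1}\times0$ and $O'_t\subset0\times\RR^{m+1}$ be the spheres of radius $t/\sqrt2$ about the origin. Every point of one is at distance $t$ from every point of the other. Hence
\[
(O_t+O_t')^{[2]}-2O_t^{[2]}=2|O_t|^2\delta_t,\qquad |O_t+O'_t|-2|O_t|=0 .
\]
Integrating in $t$ reproduces the remaining signed measure without changing the mass.

Finally, $(\gamma\times\mathbb S^{d-m})^{[2]}$ is the image of $\gamma^{[2]}\otimes(\mathbb S^{d-m})^{[2]}$ under $(a,b)\mapsto\sqrt{a^2+b^2}$. This is linear in $\gamma^{[2]}$, so both identities survive taking the product. The products lie in $\RR^{d+m+3}\subseteq\RR^D$.
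\end{proof}

We use two singular pieces. Let $Y$ consist of eight unit segments in a plane. They are disjoint, except that two cross at their midpoints at the angle $\theta$ with $\sin\theta=\pi/4$. Next let $N_1\subset\RR^{m+1}\times0$ and $N_2\subset0\times\RR^{m+1}$ be closed $m$-manifolds, each containing a flat $m$-disk centred at the origin. Put
\[
\Gamma_{\mathrm{mix}}=Y\times\mathbb S^{d-1},\qquad \Gamma_m=(N_1+N_2)\times\mathbb S^{d-m}.
\]

\begin{prop}\label{prop:balanced}
The piece $\Gamma_{\mathrm{mix}}$ is balanced to order $2$. So is $\Gamma_m$ when $m$ is even.
\end{prop}
\begin{proof}
Let $t$ be small. On a unit segment, the ordered pairs at distance at most $t$ have measure $2t-t^2$. The crossing contributes twice the area $\pi t^2/\sin\theta$ of an ellipse. Thus
\[
Y^{[2]}([0,t])=8(2t-t^2)+8t^2=16t .
\]
Let $\Omega_\ell$ be a smooth closed plane curve made of two parallel segments of length $\ell$ and two caps that do not depend on $\ell$. Then $|\Omega_5|-|\Omega_1|=8$ and $(\Omega_5^{[2]}-\Omega_1^{[2]})([0,t])=16t$. Lemma \ref{lem:far} gives the first claim.

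For the second, the measure $(N_1+N_2)^{[2]}-N_1^{[2]}-N_2^{[2]}$ assigns to $[0,t]$ twice the volume of a ball of radius $t$ in $\RR^{2m}$. We must reproduce this multiple of $t^{2m}$ without changing the mass.

Identify the flat disk of $N_1$ with a disk in $\RR^m$. Let $f$ be a smooth bump of integral one supported near its centre. The operator $q\mapsto\int f(x)q(x+\cdot)\dd x$ preserves the leading term of a polynomial, so it is invertible on polynomials of degree at most $m$. Since $m$ is even, $|u|^m$ is such a polynomial. Cutting off its preimage gives a smooth function $g$ supported in the disk with $\int f(x)g(x+u)\dd x=|u|^m$ for small $u$.

For small $a>0$ and $e,e'\in\{\pm1\}$, let $\gamma_{e,e'}$ have density $1+a(ef+e'g)$ on $N_1$. Then $\sum ee'|\gamma_{e,e'}|=0$, and
\[
\sum_{e,e'}ee'\,\gamma_{e,e'}^{[2]}([0,t])=8a^2\iint_{|x-y|\le t}f(x)g(y)\dd x\dd y=8a^2\int_{|u|\le t}|u|^m\dd u .
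\]
This is a nonzero multiple of $t^{2m}$, so Lemma \ref{lem:far} applies.
\end{proof}

From now on, $\Phi$ is a random $D\times D$ matrix, uniform on the set of matrices with singular values in $[\frac12,2]$. Its law is invariant under orthogonal maps on both sides. We write $\Phi\gamma$ for the image of $\gamma$.

\begin{lem}\label{lem:dom}
Let $\Gamma$ be a regular piece. Let $F$ be a closed $d$-manifold containing a flat $d$-disk of radius $1+2\operatorname{diam}(\operatorname{supp}\Gamma)$. There is a constant $C$ such that
\[
\EE\,(\Phi\Gamma)^{[i]}\le C^{i}F^{[i]}
\]
for all $i\le d+1$. If $\Gamma$ is a flat $d$-disk, this holds for all $i$.
\end{lem}
\begin{proof}
If $\Gamma$ is a disk, then after a rigid motion $\Phi\Gamma\le CF$, and the claim follows. In general the cases $i\le1$ are trivial, so let $l=i-1$ with $1\le l\le d$. Note that $\Gamma(\Ball(x,t))\le Ct^d$ for all $x$ and $t$.

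Given points $y_0,\dots,y_l$, let $U$ be the $D\times l$ matrix with columns $u_a=y_a-y_0$. Planes of dimension below $d$ are $\Gamma$-null, so $U$ has rank $l$ almost everywhere. For fixed $U$, the matrix $\Phi U$ has the law of $\Phi'(U^\top U)^{1/2}$, where $\Phi'$ consists of the first $l$ columns of $\Phi$. Its density is therefore at most $C\det(U^\top U)^{-D/2}$. This density vanishes at $W$ unless $\frac14W^\top W\preceq U^\top U\preceq4W^\top W$. After integrating over the points, the density of $\Phi U$ at $W$ is at most
\[
C\det(W^\top W)^{-D/2}\;\Gamma^{\otimes i}\{U^\top U\preceq4W^\top W\}.
\]

Apply Gram--Schmidt to the columns of $W$. This gives coefficients $c_{ab}$ and heights $h_a=|w_a-\sum_{b<a}c_{ab}w_b|$ with $\prod h_a^2=\det W^\top W$. The inequality $U^\top U\preceq4W^\top W$ implies $|u_a-\sum_{b<a}c_{ab}u_b|\le2h_a$. So each $y_a$ lies in a ball of radius $2h_a$ determined by the earlier points, and the last factor above is at most $C\prod h_a^d$. The density of $\Phi U$ is thus at most $C\det(W^\top W)^{(d-D)/2}$.

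For $q\ge l$, the map $W\mapsto Q=W^\top W$ sends Lebesgue measure on $\RR^{q\times l}$ to a multiple of $(\det Q)^{(q-l-1)/2}\dd Q$ \cite[Theorem 2.1.14]{muirhead}. Taking $q=D$, the Gram matrix of $\Phi U$ has density at most $C(\det Q)^{(d-l-1)/2}$. Taking $q=d$, the flat disk of $F$ gives density at least $c(\det Q)^{(d-l-1)/2}$ on the same set of matrices. The Gram matrix determines the distances.
\end{proof}

\section{Proof of the theoretical guarantee}\label{app:proof}

In Subsections \ref{ss:reg}--\ref{ss:sample}, $\nu=V\mu$ is regular and $s>d/2$ is fixed. The constants $c,C$ depend only on $d,K,s$. We assume $r\le r_0$, where $r_0$ is a small constant chosen after all the others.

\subsection{Regular measures}\label{ss:reg}

\begin{lem}\label{lem:smooth}
Let $\nu$ be smooth at $x$. Let $a$ be a bounded, compactly supported function such that $a(|v|)$ is orthogonal to the polynomials on $\RR^d$ of degree less than $2s$. Then for $t\le c$, with constants that may also depend on $a$,
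\[
\Big|t^{-d}\int a(|y-x|/t)\,(1,\ y-x)\dd\nu(y)\Big|\le Ct^{2s}.
\]
\end{lem}
\begin{proof}
In Definition \ref{def:smooth}, write $h(u)=L(u)u$ with $L(u)=\int_0^1Dh(\tau u)\dd\tau$. Put $v=(I+L^\top L)^{1/2}u$, so that $|v|=|u+h(u)|$. The map $u\mapsto v$ has derivative $I$ at $0$ and bounded derivatives of each order. It therefore has an inverse on $\Ball(0,c)$ with bounded derivatives of each order.

Hence $\nu$ agrees on $\Ball(x,c)$ with the image of a measure $g(v)\dd v$ under a map $v\mapsto x+\xi(v)$, where $|\xi(v)|=|v|$ and $g,\xi$ have bounded derivatives. The expression in the statement equals $t^{-d}\int a(|v|/t)\,(g,g\xi)\dd v$. The Taylor polynomial of $(g,g\xi)$ of degree $2s-1$ contributes zero, and the remainder contributes $O(t^{2s})$.
\end{proof}

The lemma applies to $k$. It also applies to $\psi$. Indeed, the Fourier transform of each component of $\Psi$ on $\RR^d$ vanishes to order $2s-1$ at the origin, so that of $\psi(|\cdot|)$ vanishes to order $4s-2\ge2s$.

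\begin{lem}\label{lem:fat}
For $x_0\in M$ and $t\le1$ there are $x_1,\dots,x_d\in M\cap\Ball(x_0,t)$ such that each $x_i$ is at distance at least $ct$ from the affine span of $x_0,\dots,x_{i-1}$.
\end{lem}
\begin{proof}
Inside $\Ball(x_0,t)$, the $\epsilon t$-neighborhood of a plane of dimension below $d$ is covered by $C\epsilon^{1-d}$ balls of radius $2\epsilon t$. Its mass is at most $C\epsilon t^d$, which is less than $\nu(\Ball(x_0,t))$ for a small constant $\epsilon$. Choose the points one at a time.
\end{proof}

\subsection{Rigidity}

\begin{lem}\label{lem:rigid}
Let $\nu_\infty$ be a measure on $\ell^2$ with $0$ in its support, satisfying the regularity bounds at all radii. Suppose that
\[
\int k(|y-x|/t)\,(1,\ y-x)\dd\nu_\infty(y)=0
\]
for all $x$ in its support and all $t>0$. Then $\nu_\infty$ is a multiple of Lebesgue measure on a $d$-dimensional subspace.
\end{lem}
\begin{proof}
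Fix $x$ in the support, and let $\ell(y)$ be $1$ or $\langle y-x,e\rangle$ for a unit vector $e$. Let $\Lambda$ be the $O(d)$-invariant signed measure on $\RR^d$ whose image under $|\cdot|$ equals the image of $\ell\nu_\infty$ under $|\cdot-x|$. By hypothesis, $\int\Delta^s(u-|v|^2)_+^{2s+1}\dd\Lambda(v)=0$ for all $u>0$. Every radial test function has the form
\[
g(|v|^2)=\frac1{(2s+1)!}\int_0^\infty g^{(2s+2)}(u)\,(u-|v|^2)_+^{2s+1}\dd u,\qquad g\in C_c^\infty(\RR).
\]
Hence $\Delta^s\Lambda=0$. As $\Lambda$ is tempered, its Fourier transform is supported at the origin, and $\Lambda$ is a polynomial in $|v|^2$.

Since $|\Lambda|(\Ball(0,t))\le Ct^{d+1}$ for large $t$, this polynomial is constant. For linear $\ell$ the same bound holds for small $t$, so the constant is zero. We conclude that
\[
\nu_\infty(\Ball(x,t))=a\,t^d,\qquad\int_{\Ball(x,t)}(y-x)\dd\nu_\infty(y)=0\qquad(t>0).
\]
Letting $t\to\infty$ shows that $a$ does not depend on $x$.

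Let $t\xi$ be a random vector with law proportional to $e^{-|y|^2/2t^2}\dd\nu_\infty(y)$. By the identities at $0$, the vector $\xi$ has mean zero, and $|\xi|$ is distributed as the norm of a standard Gaussian in $\RR^d$. Thus $Q_t=\EE[\xi\otimes\xi]$ is positive with trace $d$. The second identity at a support point $x$ gives
\[
0=\EE\big[(t\xi-x)\,e^{\langle\xi,x\rangle/t}\big]=Q_tx-x+O(1/t)\qquad(t\to\infty).
\]
So $Q_te\to e$ for every $e$ in the span of the support. If $e_1,\dots,e_j$ in this span are orthonormal, then $j=\lim\sum\langle Q_te_i,e_i\rangle\le d$.

The support therefore lies in a $d$-dimensional subspace, where $\nu_\infty$ has a bounded density. By Lebesgue differentiation, this density equals $a/\mathrm{vol}(\Ball(0,1))$ almost everywhere on the support. The identity $\nu_\infty(\Ball(0,t))=at^d$ then forces the support to have full measure.
\end{proof}

\paragraph{Rescaled units.} Until the end of Subsection \ref{ss:sample}, lengths are measured in units of $r$ unless we say otherwise. Let $\tnu$ be the image of $r^{-d}\nu$ under $x\mapsto x/r$. It has mass $N$ and satisfies the regularity bounds up to radius $1/r$. In particular, a ball of bounded radius has bounded mass and contains boundedly many points of any $1$-separated subset of $M$. Define
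\[
A(x)=\int\Psi(y-x)\dd\tnu(y),\qquad E_3=\int|A|^2\dd\tnu,\qquad E_2=\iint\psi(|x-y|)\dd\tnu(x)\dd\tnu(y).
\]
Let $E_2'$ be $E_2$ with $k$ in place of $\psi$. These three numbers are the expectations of the statistics in Section \ref{sect:algo}. By Lemma \ref{lem:smooth},
\begin{equation}\label{eq:null}
|A|\le Cr^s\ \text{ on }M\setminus\Sigma,\qquad\text{and}\qquad E_3,\ |E_2|,\ |E_2'|\le Cr^{2s}N\ \text{ if }\Sigma=\emptyset .
\end{equation}
A point of $M$ is \emph{flagged} if its score $\sigma$ at rescaled radius $1$ is at least $1/K_0$. It is a \emph{witness} if $|A|\ge1/J$ there.

\begin{prop}\label{prop:witness}
There is $J=J(d,K_0,s)$ such that, if $r\le4^{-J}$, every flagged point is within distance $R=2^J$ of a witness.
\end{prop}
\begin{proof}
Suppose not. For every $J$ there is then a counterexample $\tnu_J$, in some Euclidean space, with support $M_J$ and flagged point $0$.

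For $l\le J$, the set $M_J\cap\Ball(0,l)$ has a $1/l$-net whose size is bounded independently of $J$. List these nets in order of $l$. Embed the ambient space linearly and isometrically in $\ell^2$, so that the first $j$ listed points lie in the span of the first $j$ coordinate vectors. Then $\bigcup_J M_J\cap\Ball(0,l)$ is totally bounded for each $l$.

By Prokhorov's theorem, a subsequence of $\tnu_J$ converges to a measure $\nu_\infty$ against bounded continuous functions of bounded support. The limit is regular at all radii and has $0$ in its support. Each of its support points is a limit of points of $M_J$. For the $J$-th counterexample we have $|A|<1/J$ on $M_J\cap\Ball(0,2^J)$. The hypothesis of Lemma \ref{lem:rigid} follows for all dyadic rationals $t>0$, and by continuity for all $t>0$.

So $\nu_\infty$ is a multiple of Lebesgue measure on a $d$-dimensional subspace $P$. It gives no mass to the unit sphere, so the normalised restrictions of $\tnu_J$ to the unit ball converge to $\mathfrak u_P$ in Wasserstein distance. Approximating a basis of $P$ by points of $M_J$ gives subspaces $P_J$ of the original spaces with $\mathfrak u_{P_J}\to\mathfrak u_P$. Hence $0$ is not flagged for some large $J$, a contradiction.
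\end{proof}

We fix this $J$. Let $H$ be the largest size of a $1$-separated set of flagged points.

\begin{cor}\label{cor:triple}
There is a $2$-separated set of at least $cH$ witnesses. Every witness $x$ lies in $\Sigma$ and satisfies $|A|\ge1/(2J)$ on $\Ball(x,c_0)$, for a constant $c_0\le1$. Consequently $E_3\ge cH$.
\end{cor}
\begin{proof}
Choose $cH$ flagged points that are $4R$-separated and apply the proposition. Witnesses lie in $\Sigma$ by \eqref{eq:null}. The function $A$ is $C$-Lipschitz on the whole ambient space, and each ball $\Ball(x,c_0)$ has mass at least $c$.
\end{proof}

\subsection{What pairs can see}

Put $\delta=C_1r$, with $C_1$ chosen in the next lemma. A point $x\in M$ is \emph{planar} if $M\cap\Ball(x,6R)$ lies within $\delta$ of some affine $d$-plane $P_x$ through $x$. Otherwise it is \emph{bent}. Non-flat points are bent, since $\delta<1/K_0$. Let $G$ be the largest size of a $1$-separated set of bent points.

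\begin{lem}\label{lem:cert}
The constants $C_0$ and $C_1$ can be chosen so that the following hold.
\begin{enumerate}
\item The first point of any certificate in $M$ lies in $\Sigma$.
\item For each bent point $x$ there are $d+2$ disjoint balls of radius $r$, centred in $M\cap\Ball(x,6R)$, such that any choice of one point from each is a certificate.
\end{enumerate}
\end{lem}
\begin{proof}
If $x_0\notin\Sigma$, the vectors $w_1,\dots,w_{d+1}$ lie within $Cr$ of a $d$-dimensional subspace. Their wedge product then has norm at most $C_0r$ for a suitable $C_0$.

If $x_0$ is bent, take $x_1,\dots,x_d\in M\cap\Ball(x_0,1)$ from Lemma \ref{lem:fat}. Some $x_{d+1}\in M\cap\Ball(x_0,6R)$ is farther than $\delta$ from the affine span of $x_0,\dots,x_d$. The wedge product then has norm at least $cC_1r$. Moving each point by at most $r$ changes this norm by at most $Cr$. Choose $C_1$ with $cC_1-C>C_0$. The balls are disjoint because the wedge product never vanishes.
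\end{proof}

On a fixed $d$-plane the kernel $\psi$ is positive definite. The next proposition shows that curvature spoils this only to second order. That precision is needed, because edge points give a signal of first order.

\begin{prop}\label{prop:pair}
If $\mu\in\cS(V,S)$, then
\[
E_2\ge cH-CG-Cr^{2-d}S-Cr^{2s}N .
\]
\end{prop}
\begin{proof}
\textbf{Step 1: a positive definite kernel.} Let $\cN$ be a maximal $R$-separated subset of $M$. Fix a Lipschitz function $\vartheta:\RR\to[0,1]$ that equals $1$ below $9R^2$ and $0$ above $16R^2$. For $a\in\cN$ put
\[
\chi_a(z)=\frac{\vartheta(|z-a|^2)}{\max\big(1,\sum_{b\in\cN}\vartheta(|z-b|^2)\big)} .
\]
Define
\[
\omega=\sum_{a\in\cN\text{ planar}}\chi_a\,\Hs^d|_{P_a},\qquad \kappa(x,y)=\int\langle\Psi(x-z),\Psi(y-z)\rangle\dd\omega(z).
\]
Only the boundedly many net points in $\cN_x=\cN\cap\Ball(x,5R)$ affect $\kappa(x,y)$. So $\kappa$ is bounded, and like $\psi$ it vanishes for $|x-y|\ge2R$.

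\vspace{3mm}
\textbf{Step 2: comparison with $\psi$.} Call $x\in M$ \emph{good} if all points of $M\cap\Ball(x,5R)$ are planar. We claim that
\begin{equation}\label{eq:kappa}
|\kappa(x,y)-\psi(|x-y|)|\le C\delta^2\qquad\text{for good $x$ and all $y\in M$.}
\end{equation}
We may assume $|x-y|<2R$, and we may replace $\cN$ by $\cN_x$. Write $\bar z$ for the orthogonal projection of $z$ to $P_x$.

For $a\in\cN_x$, the simplex of Lemma \ref{lem:fat} in $\Ball(a,1)$ lies within $\delta$ of both $P_a$ and $P_x$. Its projection to $P_a$ is a uniformly nondegenerate simplex within $2\delta$ of $P_x$. Hence the affine map $z\mapsto z-\bar z$ on $P_a$ is $O(\delta)$ on $\Ball(x,2R)$ and has derivative $O(\delta)$. In particular, the projection $P_a\to P_x$ is a bijection with Jacobian $1+O(\delta^2)$.

By Pythagoras' theorem, any two points $z,z'$ within $C\delta$ of $P_x$ satisfy
\[
|z-z'|^2=|\bar z-\bar z'|^2+O(\delta^2).
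\]
The integrand $\chi_a(z)\langle\Psi(x-z),\Psi(y-z)\rangle$ is a Lipschitz function of the squared distances among $x$, $y$, $z$ and the points of $\cN_x$. Replacing all these points by their projections therefore changes it by $O(\delta^2)$. Both versions of the integrand vanish for $z\in P_a\setminus\Ball(x,2R)$. Changing variables gives
\[
\kappa(x,y)=\int_{P_x}\sum_{a\in\cN_x}\bar\chi_a(z)\,\langle\Psi(x-z),\Psi(\bar y-z)\rangle\dd z+O(\delta^2),
\]
where the $\bar\chi_a$ are formed from the projected net points.

Some net point is within $R$ of $x$, so $\sum\bar\chi_a=1$ on $P_x\cap\Ball(x,R)$. The integral is thus $\psi(|x-\bar y|)$. Finally, $\psi(|\cdot|)$ is an autocorrelation of Lipschitz functions, so it is even and has a Lipschitz gradient. Hence $\psi(\rho)$ is a Lipschitz function of $\rho^2$, and \eqref{eq:kappa} follows.

\vspace{3mm}
\textbf{Step 3: cutting off the smooth part.} Let $\zeta$ be a $4r$-Lipschitz function with values in $[0,1]$, equal to $1$ on $\Ball(\Sigma,\frac1{2r})$ and to $0$ outside $\Ball(\Sigma,\frac3{4r})$. By assumption, $\tnu(\Ball(\Sigma,\frac1r))\le K_0Sr^{-d}$.

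Split $E_2$ using $1=(1-\zeta(x)^2)+\zeta(x)^2$. The first part is $O(r^{2s}N)$ by Lemma \ref{lem:smooth}. In the second part, symmetry lets us replace $\zeta(x)^2$ by $\zeta(x)\zeta(y)+\frac12(\zeta(x)-\zeta(y))^2$. The last term contributes $O(r^2\cdot Sr^{-d})$.

Each point that is not good lies within $5R+1$ of a fixed maximal $1$-separated set of bent points. So these points have total mass at most $CG$. Applying \eqref{eq:kappa} at the good points, and boundedness at the others, we get
\[
E_2\ge\int\Big|\int\Psi(y-z)\zeta(y)\dd\tnu(y)\Big|^2\dd\omega(z)-CG-Cr^{2-d}S-Cr^{2s}N .
\]

\vspace{3mm}
\textbf{Step 4: the witnesses.} Among the separated witnesses of Corollary \ref{cor:triple}, at least $cH-CG$ are good. Let $x$ be one of them. Since $x\in\Sigma$, the inner integral equals $A(z)$ on $\Ball(x,c_0)$, where its norm is at least $1/(2J)$. A net point $a$ within $R$ of $x$ is planar, $P_a$ passes within $\delta\le c_0/2$ of $x$, and $\chi_a\ge c$ on $\Ball(x,c_0)$. Hence $\omega(\Ball(x,c_0))\ge c$. Summing over these disjoint balls finishes the proof.
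\end{proof}

\begin{prop}\label{prop:odd}
If $m$ is odd and $\mu\in\cT_m(V,S)$, then $|E_2'|\ge cS-Cr^{2s}N$.
\end{prop}
\begin{proof}
We first show that $I_m=\int_{\RR^{d+m}}k(|v|)\dd v$ is nonzero. The function $k(\rho)\rho^{d-1}$ has $j\le s$ sign changes on $(0,1)$ and is orthogonal there to $1,\rho^2,\dots,\rho^{2s-2}$. If $I_m=0$, it is also orthogonal to $\rho^m$, which is a new power because $m$ is odd. Take a nonzero combination of $j+1$ of these powers that vanishes at the sign changes. By Descartes' rule, these zeros are simple and are its only positive zeros. Its product with $k(\rho)\rho^{d-1}$ then has constant sign, which contradicts orthogonality.

Now work in the original units, where $E_2'=r^{-2d}\iint k(|x-y|/r)\dd\nu\dd\nu$. The terms $\nu_i\otimes\nu_i$ contribute $O(r^{2s}N)$ by Lemma \ref{lem:smooth}.

In the cross term, condition (iii) places $x\in M_1$ within $K_0r$ of $Z$. Use the normal exponential map of $Z$ in $M_1$ to write $x=z+u+O(r^2)$, with $z\in Z$ and $u\in T_zM_1$ orthogonal to $T_zZ$. Use the exponential map of $M_2$ at $z$ to write $y=z+u'+O(r^2)$, with $u'\in T_zM_2$. By bounded geometry, these coordinates are injective for $|u|,|u'|\le Cr$ and have Jacobian $1+O(r)$. The density of $\nu_i$ there is $f_i(z)+O(r)$, with $c\le f_i\le C$.

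The map $(u,u')\mapsto u-u'$ is a linear isomorphism onto a space of dimension $d+m$, with bounded inverse. Its Jacobian is the product of the sines of the nonzero principal angles $\theta_1,\dots,\theta_m$. Since $k$ is Lipschitz, the cross term equals
\[
2r^{m-d}\int_Z\Big(\frac{I_m\,f_1f_2}{\sin\theta_1\cdots\sin\theta_m}+O(r)\Big)\dd\Hs^{d-m}.
\]
This is at least $cS$ in absolute value.
\end{proof}

\subsection{Sampling}\label{ss:sample}

\begin{lem}\label{lem:var}
For $j=2,3$ we have $\operatorname{Var}U_j\le CN\sum_{i=1}^j(N/n)^i$.
\end{lem}
\begin{proof}
Each term in the average is bounded, and vanishes unless its points are within $2R$ of one another. Terms with disjoint indices are independent. A fraction $O(n^{-i})$ of the pairs of terms share exactly $i\ge1$ indices. For such a pair, the product vanishes unless all $2j-i$ points lie within $4R$ of one of them. This has probability $O(N^{-(2j-i-1)})$, and the product of the two means obeys the same bound. Multiply by $N^{2j}$ and sum over $i$.
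\end{proof}

\begin{lem}\label{lem:simplex}
If $G\ge cS$ and $n\ge Cr^{-2d}VS^{-1/(d+2)}$, the sample contains a certificate with probability at least $0.9$.
\end{lem}
\begin{proof}
Take $G'\ge\max(1,cS)$ bent points that are $20R$-separated, together with their balls from Lemma \ref{lem:cert}. Each ball has probability at least $r^{2d}/(K_0V)$.

Use a Poisson number of points with mean $n/2$. This number is at most $n$ with probability at least $0.99$. The balls are now hit independently, each with probability at least $1-e^{-a}$, where $a=nr^{2d}/(2K_0V)$. The chance that no group is hit completely is at most $(1-(1-e^{-a})^{d+2})^{G'}$. This is below $0.01$ once $a^{d+2}G'$ exceeds a large constant.
\end{proof}

\begin{lem}\label{lem:scan}
Let $r=r_0$ and $n\ge CV\log V$, with constants now depending on $r_0$. With probability at least $0.9$, the Scan Test reports only points of $\Sigma$, and reports at least one point if $H\ge1$.
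\end{lem}
\begin{proof}
For a centre $x$, the vector computed from a block of size $b$ has mean $A(x)$ and mean squared error at most $CN/b$. If $b\ge CV$, it is within $1/(8J)$ of $A(x)$ with probability at least $0.9$. By Hoeffding's inequality and a union bound, with probability at least $0.99$ the median is within $1/(8J)$ of $|A(x)|$ at every centre.

Outside $\Sigma$ we have $|A|\le1/(8J)$ by \eqref{eq:null}. If $H\ge1$, Corollary \ref{cor:triple} gives a set of probability at least $c/V$ on which $|A|\ge1/(2J)$. This set contains a centre with probability at least $0.99$.
\end{proof}

\subsection{Indistinguishable mixtures}\label{ss:lower}

We return to the original units and to $D=2d+3$. Larger $D$ follows by inclusion. Let $\Gamma$ be a flat $d$-disk, $\Gamma_{\mathrm{mix}}$ or $\Gamma_m$. The corresponding class $\mathcal A$ is $\cS(V,S)$ in the first two cases and $\cT_m(V,S)$ in the third. Suppose $\Gamma$ is balanced to order $j\in\{1,2\}$ by $\varpi$, and let $F$ be as in Lemma \ref{lem:dom}. Constants now depend only on $d$.

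\paragraph{Two priors.} Let $\pi_\Gamma$ be the law of $\Phi\Gamma$. Let $\varpi'$ be obtained from $\varpi$ by applying an independent $\Phi$ to each piece; it still lives on a bounded family. Put
\[
\Pi=\pi_\Gamma-\varpi'+a\delta_0,
\]
where $\delta_0$ is the point mass at the zero piece and $a$ is chosen so that $\Pi$ has total mass zero. For a vector $w$, the length $|\Phi w|$ has the law of $|w|\,|\Phi e_1|$. So $\EE(\Phi\gamma)^{[2]}$ depends linearly on $\gamma^{[2]}$, and
\begin{equation}\label{eq:match}
\int\gamma^{[i]}\dd\Pi(\gamma)=0\qquad(0\le i\le j).
\end{equation}

Let $\pi_0$ be the equal mixture of $\delta_F$, $\delta_0$ and the normalised variation measure $|\varpi'|$. Let $\pi_1=\pi_0+p\Pi$. For $p$ below a constant $p_0$, this is a probability measure with $\pi_1\ge\frac12\pi_0$. It produces a singular piece with probability $p$.

The \emph{shape} of a piece $\gamma$ is the distance matrix, in random order, of a Poisson process of intensity $\lambda\gamma$. Under a prior $\pi$, the part of its law with $i$ points is
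\[
\mathsf P_i(\pi)=\frac{\lambda^i}{i!}\int e^{-\lambda|\gamma|}\,\gamma^{[i]}\dd\pi(\gamma).
\]
Call $i$ \emph{admissible} if $i\le d+1$ or $\Gamma$ is a disk. Masses are bounded, so Lemma \ref{lem:dom} gives
\begin{equation}\label{eq:dom}
\frac{\lambda^i}{i!}\int\gamma^{[i]}\dd|\Pi|(\gamma)\le C^{i+1}e^{C\lambda}\,\mathsf P_i(\pi_0)\qquad\text{for admissible }i .
\end{equation}

\begin{lem}\label{lem:hell}
For $\lambda\le1$, the squared Hellinger distance between the laws of the shape under $\pi_0$ and $\pi_1$ is at most $C(p^2\lambda^{j+1}+p\lambda^{d+2})$. If $\Gamma$ is a disk, the second term can be omitted.
\end{lem}
\begin{proof}
For each $i$, we bound the contribution by the $\chi^2$ divergence or by the total variation. The difference of the two laws is $p\,\mathsf P_i(\Pi)$, and $\mathsf P_i(\pi_0)$ has mass at most $(C\lambda)^i/i!$.

For $i=0$, the difference is $O(p\lambda^2)$ by \eqref{eq:match}, and $\mathsf P_0(\pi_0)\ge\frac13$. This contributes $O(p^2\lambda^4)$.

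For $1\le i\le j$, \eqref{eq:match} lets us replace $e^{-\lambda|\gamma|}$ by $e^{-\lambda|\gamma|}-1=O(\lambda)$. By \eqref{eq:dom}, the difference has density $O(p\lambda)$ with respect to $\mathsf P_i(\pi_0)$. This contributes $O(p^2\lambda^3)$.

For admissible $i>j$, that density is at most $C^{i+1}p$. These terms contribute at most $\sum_{i>j}p^2C^{i}\lambda^i/i!=O(p^2\lambda^{j+1})$.

The remaining $i$ are at least $d+2$, and contribute total variation $O(p\lambda^{d+2})$.
\end{proof}

\paragraph{Assembling the pieces.} For a large constant $C_2$, put $L=\lceil C_2V/p_0\rceil$ and $p=C_2S/L$. Draw $L$ independent pieces from $\pi_0$, or $L$ from $\pi_1$. Assign to each its own cube, the cubes being large and far apart. Move each piece by an independent uniform orthogonal map and a uniform translation in its cube. Let $\mu$ be the normalised sum of the moved pieces.

With probability at least $0.98$, the total mass lies in $[cV,CV]$ and, under $\pi_1$, the number of singular pieces lies between $C_2S/2$ and $2C_2S$. On this event, if $K$ is large enough in terms of $d$, we have $\mu\in\cM(V)$ under $\pi_0$ and $\mu\in\mathcal A$ under $\pi_1$. Indeed, $\Sigma$ is contained in the singular pieces, and the following hold uniformly in $\Phi$.
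\begin{itemize}
\item At the boundary of the image of a disk, $\nu_{x,r}$ tends to a half-disk, whose centre of mass is not zero. So the boundary consists of edge points.
\item The crossing points of $\Phi\Gamma_{\mathrm{mix}}$ are non-flat.
\item The two sheets of $\Phi\Gamma_m$ meet transversely in a manifold of volume at least $c$. We put one sheet in $\nu_2$, and everything else in $\nu_1$.
\end{itemize}

We observe a Poisson process whose intensity is $\lambda=C_3n/V$ times the sum of the moved pieces. For large $C_3$, it has at least $n$ points with conditional probability at least $0.99$ on the event above. Given their number, the points are iid from $\mu$. So any procedure for $n$ iid points can be run on this process, at the cost of $0.03$ in each error probability.

The observations carry asymptotically no information beyond the $L$ shapes. To see this, fix the pieces and let the side of the cubes tend to infinity. In each cube, the first observed point becomes uniform and independent of the differences between the points, up to vanishing total variation. Given the shape, those differences form a realisation of it moved by a uniform orthogonal map. We take the cubes so large that the total error of this description is below $0.01$.

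\begin{prop}\label{prop:lower}
We have $\ndet(\mathcal A)\ge cV^{\min(\alpha_{j+1},\,\alpha_*)}$. If $\Gamma$ is a disk, then $\ndet(\mathcal A)\ge cV^{\min(\alpha_2,\,1)}$.
\end{prop}
\begin{proof}
Suppose a test with $n$ points exists. If $\lambda>1$, then $n\ge cV$ and we are done. Otherwise, the laws of the $L$ independent shapes under the two priors are at total variation distance at least $0.4$. Squared Hellinger distance is subadditive on products, so Lemma \ref{lem:hell} gives
\[
\frac{S^2}{V}\lambda^{j+1}+S\lambda^{d+2}\ge c .
\]
Thus $n\ge cV(V/S^2)^{1/(j+1)}=cV^{\alpha_{j+1}}$, or $n\ge cVS^{-1/(d+2)}=cV^{\alpha_*}$. For the disk we take $j=1$, and the second term is absent.
\end{proof}

\subsection{Proof of the main theorems}

For the upper bounds on detection, choose $s>d/2$ with $2d/(2s-d)\le\eta$, and put
\[
r=r_0\,(S/V)^{1/(2s-d)} .
\]
Then $r^{2s}N=r_0^{2s-d}S$ is as small a multiple of $S$ as we wish. Once $r_0$ is fixed, $r^{-2d}\le C(V/S)^\eta$.

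If $\beta\ge\frac12$, then $V/S^2\le1$. By Lemma \ref{lem:var}, the standard deviation of $U_j$ is then a small multiple of $S$ as soon as
\begin{equation}\label{eq:n}
n\ge Cr^{-2d}\,V\,(V/S^2)^{1/j}=Cr^{-2d}V^{\alpha_j}.
\end{equation}
By \eqref{eq:null} and Chebyshev's inequality, the test based on $U_j$ then accepts each member of $\cM(V)$ with probability at least $0.9$. With the same probability it rejects any $\mu$ with $|\EE U_j|\ge cS$, if its threshold is $cS/2$. The Simplex Test never rejects a member of $\cM(V)$, by Lemma \ref{lem:cert}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\mu\in\cS(V,S)$. Each of the separated singular points supplies a flagged point, so $H\ge S$. If $\beta\le\frac12$, the Scan Test succeeds with $CV\log V\le C(V/S)^\eta V$ points, by Lemma \ref{lem:scan}.

Let $\beta\ge\frac12$. Corollary \ref{cor:triple} gives $E_3\ge cS$, so the Triple Test attains the exponent $\alpha_3$.

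We claim also that $G\ge cS$ or $E_2\ge cS$. If at least $S/2$ of the separated singular points are non-flat, then $G\ge S/2$. Otherwise at least $S/2$ are edge points, and $H\ge cr^{1-d}S$. For small $r_0$, Proposition \ref{prop:pair} then gives
\[
E_2+CG\ge r^{1-d}S\,\big(c-Cr_0-Cr_0^{2s-d}\big)\ge cS/2,
\]
which proves the claim. By \eqref{eq:n} and Lemma \ref{lem:simplex}, running both the Pair Test and the Simplex Test attains the exponent $\max(\alpha_2,\alpha_*)$. Since $\alpha_2\le\alpha_3$ in this range, $\min(\alpha_3,\max(\alpha_2,\alpha_*))$ is the median.

For the lower bound, apply Proposition \ref{prop:lower} to the disk, and to $\Gamma_{\mathrm{mix}}$ with $j=2$ (Proposition \ref{prop:balanced}). This gives the exponent
\[
\max\big(\min(\alpha_2,1),\ \min(\alpha_3,\alpha_*)\big),
\]
which equals $1$ for $\beta\le\frac12$ and the median for $\beta\ge\frac12$.
\end{proof}

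\begin{proof}[Proof of Theorem \ref{thm:parity}]
Let $\mu\in\cT_m(V,S)$ and $z\in Z$. As $t\to0$, the measure $\nu_{z,t}$ converges uniformly to a mixture of two disks with weights bounded below. Every $d$-plane has largest principal angle at least $1/(2K_0)$ with one of them. After increasing $K_0$, which only shrinks $\Sigma$, every point of $Z$ is therefore non-flat. By (i), $Z$ contains at least $cS$ points that are $1$-separated in the original units. Hence $G,H\ge cS$.

The Simplex Test thus attains $\alpha_*$ for every $\beta$. This is the claimed exponent when $\beta\le\frac12$. For $\beta\ge\frac12$, the Triple Test attains $\alpha_3$. If in addition $m$ is odd, the Pair Test with kernel $k$ attains $\alpha_2$, by Proposition \ref{prop:odd}.

The lower bound is Proposition \ref{prop:lower} for $\Gamma_m$, with $j=1$ for odd $m$ and $j=2$ for even $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loc}]
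For the upper bounds, take $s=d$ and $r=r_0$. Lemma \ref{lem:scan} handles $\cS(V,S)$. Lemmas \ref{lem:cert} and \ref{lem:simplex} handle $\cT_m(V,S)$, where $G\ge cS$.

For the lower bounds, use the construction of Subsection \ref{ss:lower} under $\pi_1$. Here $p\le CV^{\beta_0-1}$. A successful estimator yields a rule that sees the $L$ shapes and selects a singular piece with probability at least $0.7$.

The pieces are independent, so the posterior probability that a piece is singular depends only on its own shape. If that shape has an admissible number $i$ of points, this probability is at most $C^{i+1}e^{C\lambda}p$, by \eqref{eq:dom} and $\pi_1\ge\frac12\pi_0$. The expected number of singular pieces with at least $l$ points is at most $CS(C\lambda/l)^l$. So whenever all $i<l$ are admissible,
\begin{equation}\label{eq:loc}
0.7\le C^{l}e^{C\lambda}p+CS\,(C\lambda/l)^l .
\end{equation}

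For $\Gamma_m$, take $l=d+2$. If $\lambda\le1$, the first term tends to zero, so $S\lambda^{d+2}\ge c$. Whether or not $\lambda\le1$, we get $n\ge cV^{\alpha_*}$.

For the disk, take $l=\lceil a\log V\rceil$, with $a>0$ so small that $C^le^{Cl}p\to0$. Choose $a'\in(0,1]$ so small that $(Ca')^{l}\le V^{-2}$. If $\lambda\le a'l$, both terms of \eqref{eq:loc} tend to zero, which is impossible. Hence $\lambda\ge c\log V$, and $n\ge cV\log V$.
\end{proof}

\end{document}
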